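# THE SPEED AND SHAPE OF LEARNING FROM NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a good innovation spreads among agents who, as in Bala and Goyal (1998), learn from their neighbors' outcomes but not from their choices. The innovation has two possible qualities, neighborhoods are of bounded size, and everyone except a set of pioneers starts with some minimum level of skepticism.

We show that, if the pioneers persist, adoption times on every connected network follow a single deterministic equation. The approximation is asymptotically exact when skepticism is large relative to neighborhood size, and this condition cannot be weakened. If audiences are also bounded, it is correct up to constant factors at any level of skepticism.

On a lattice with equal and strong skepticism, the adopting region approaches an explicit polytope. With rare pioneers and bounded i.i.d. skepticism in dimension $d\ge2$, the adoption curve lies between two Weibull curves and is not logistic. Among symmetric networks of large degree $K$ with equal and strong skepticism, the highest normalized growth rate is about $0.278K$, against at most $\log K$ for trees.

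Key Words: Diffusion, learning distance, limit shape, logistic curve, wide bridges.

JEL Classification: D83, D85, O33.

## 1. Introduction

A profitable technique may take years to travel from one farm to the next. Since Griliches (1957), the evidence on this process has consisted largely of dates and maps: who adopted when, and how quickly the share of users rose. Bala and Goyal (1998) proposed a model in which such diffusion arises because agents watch their neighbors' results. Their theorems describe where the process ends. For its timing and geography they relied on simulations, which suggested that clusters of users grow and merge, that a more profitable crop spreads faster, and that adoption is logistic.

The path of this process is hard to analyze. Users may give up and later resume, so an early adoption can delay other agents. Agents with a common neighbor share the same noise. In a large society, some agents are sure to be extremely lucky. We address the following questions:

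- When does a given agent in an arbitrary network adopt?
- What shape does the adopting region take, and is the adoption curve logistic?
- Which networks spread an innovation fastest?

We consider an innovation that is either good or bad, and is in fact good. Let $\kappa$ be the information contained in one trial. Let $\ell_i\ge\ell>0$ be the evidence that agent $i$ needs before trying it, which we call her *skepticism*. Each agent observes at most $K$ others. Put $D_i=0$ for the initial users, whom we call *pioneers*, and define $D_i$ for everyone else by

$$\sum_{j\in N(i)}(D_i-D_j)^+=\ell_i, \tag{1.1}$$

where $N(i)$ is the neighborhood of $i$. We call $D_i$ the *learning distance*.

Our main result is that, provided the pioneers persist, *agent $i$ both first tries the innovation and settles on it at about time $D_i/\kappa$*. The relative error is of order at most $\sqrt{K/\ell}$ in probability, whatever the size and form of the network (Theorem 3.1). The requirement that $K/\ell$ be small is necessary (Proposition 3.1). If each agent is also observed by at most $K$ others, then at any $\ell$ the formula holds up to constant factors that do not depend on $\kappa$ (Theorem 3.2).

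The proof does not compare one run of the process with another. We show instead that an agent's lead over the schedule (1.1) is at most the *average* lead of the neighbors who preceded her, plus noise. This averaging keeps luck from accumulating over the many chains that lead to her. Delays are controlled along a random walk that descends $D$.

We then apply the result to lattices. With equal and strong skepticism, the adopting region is close to a sum of line segments, one for each neighbor (Theorem 4.1). For the grid used by Bala and Goyal it is an octagon. When pioneers are rare, the rescaled adoption curve lies between two curves of the form $1-\exp(-cs^d)$ (Theorem 4.2). In the plane it is therefore not logistic, at any level of skepticism.

We next find the fastest symmetric networks of large degree, again for equal and strong skepticism (Theorem 5.1). They spend links on showing each agent many users at once, and they beat trees by a factor of order $K/\log K$. Finally, we show that the bounded rationality of the agents matters. If myopic agents also draw inferences from choices, and there is one pioneer and a common prior among the rest, the innovation advances one link per period (Proposition 6.1).

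The closest earlier work is Young (2009). In his well-mixed population, an agent adopts once the accumulated experience of earlier users overcomes her resistance. Equation (1.1) is the network form of that idea. It also appears in Sellke's (1983) construction of epidemics, and it is the graph $p$-eikonal equation, with $p=1$, of Calder and Ettehad (2022). We claim no novelty for the equation or its comparison principle. Our contribution is to prove that it governs noisy, reversible Bayesian learning uniformly over networks, and to derive the consequences.

Other studies of learning from neighbors have a different scope. Sadler (2020) treats long run adoption on general graphs, and Chatterjee and Xu (2004) treat rules of thumb on a line. Board and Meyer-ter-Vehn (2021, 2024) obtain rational dynamics with one-time choices or conclusive successes, mainly on trees, cliques and large random networks. In Mossel, Sly and Tamuz (2015) and Huang, Strack and Tamuz (2024), signals arrive regardless of what agents do.

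Our paper is also related to work in which the adoption rule comes from coordination payoffs (Montanari and Saberi, 2010; Arieli et al., 2020) or from contagion. Fibich and Gibori (2010) show that contagion on a lattice departs from the Bass (1969) curve. The Weibull form is familiar from the theory of crystal growth (Avrami, 1939). Centola and Macy (2007) argue for "wide bridges" when adoption requires several adopting neighbors, and Eckles et al. (2024) show that this advantage can vanish if one neighbor occasionally suffices. Here one persistent neighbor always suffices, yet wide bridges are much faster.

Section 2 sets out the model and Section 3 proves the main result. Sections 4 and 5 contain the applications, Section 6 considers fully Bayesian agents, and Section 7 concludes. Proofs not given in the text are in the appendices.

## 2. The Model

**2.1 Preliminaries.** The innovation is good in state $\theta_1$ and bad in state $\theta_0$. A trial yields an outcome $y$ with density $\phi_1$ or $\phi_0$, and the two distributions are mutually absolutely continuous. The true state is $\theta_1$, and $\mathrm P$ and $\mathrm E$ refer to it. The evidence from a trial is $Z=\log(\phi_1(y)/\phi_0(y))$. Thus $\mathrm Ee^{-Z}=1$. Put $\kappa=\mathrm EZ$.

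**(A.1)** *We have $0<\kappa\le1$, and there is $b\ge0$ such that $\log\mathrm Ee^{\lambda Z}\le\kappa\lambda+\kappa\lambda^2e^{b(1+|\lambda|)}$ for all real $\lambda$.*

For normal outcomes with a known variance, $Z$ has mean $\kappa$ and variance $2\kappa$, so the inequality holds with $b=0$. It also holds whenever $|Z|\le b$. In that case $\kappa=\mathrm E(e^{-Z}-1+Z)\ge e^{-b}\mathrm EZ^2/2$, while $\mathrm E(e^{\lambda Z}-1-\lambda Z)\le\lambda^2e^{b|\lambda|}\mathrm EZ^2/2$.

**2.2 The Social Structure.** The set of agents $N$ is finite or countable. Agent $i$ sees the trials of the agents in $N(i)$, which includes herself. A *chain* is a sequence of agents each of whom observes the next. We write $\operatorname{dist}(i,A)$ for the length of a shortest chain from $i$ to the set $A$.

**(A.2)** *There is a chain from every agent to every other, and each agent observes at most $K$ others.*

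This allows a Royal Family, that is, a group observed by everyone. We say that *audiences are bounded* if each agent is also observed by at most $K$ others.

**2.3 The Dynamics.** Periods are $t=0,1,\ldots$. Let $S_j(n)$ be the total evidence from the first $n$ trials of agent $j$. The $S_j$ are independent random walks with steps distributed as $Z$. Let $n_j(t)$ be the number of periods before $t$ in which $j$ used the innovation. Agent $i$ enters period $t$ with evidence

$$L_i(t)=\sum_{j\in N(i)}S_j(n_j(t)). \tag{2.1}$$

Choices depend only on past outcomes and on independent sources of randomness. Each agent has a skepticism $\ell_i\ge\ell>0$. There is a non-empty set $O$ of pioneers, with *confidence* $a>0$.

**(A.3)** *There is $h\ge0$ such that every agent uses the innovation when $L_i(t)>\ell_i+h$. An agent outside $O$ does not use it when $L_i(t)<\ell_i$. A pioneer uses it whenever $L_i(t)>-a$.*

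For a pioneer, $\ell_i$ is only a bookkeeping device.

**Example 2.1:** This is the two-crop model of Bala and Goyal. A known action pays $u_0$. The innovation has mean payoff $u_H>u_0$ if good and $u_L<u_0$ if bad. Agent $i$ has prior $\mu_i$ on $\theta_1$, updates on the outcomes she sees, and acts myopically. She prefers the innovation when $L_i(t)$ exceeds

$$\log\frac{(1-\mu_i)(u_0-u_L)}{\mu_i(u_H-u_0)}.$$

Assumption (A.3) holds with $h=0$ if this number is at most $-a$ for pioneers and equals $\ell_i$ for the rest.

**Example 2.2:** Add any finite number of actions whose unknown qualities are independent of the innovation's under every prior, and whose mean payoffs cannot exceed some $\bar u\in[u_0,u_H)$. The best alternative is then always worth between $u_0$ and $\bar u$. The adoption threshold therefore moves within a band of width

$$h=\log\frac{(\bar u-u_L)(u_H-u_0)}{(u_H-\bar u)(u_0-u_L)},$$

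as (A.3) permits.

Let $T_i$ be the first period in which $i$ uses the innovation. Let $\bar T_i\ge T_i$ be the first period from which she uses it forever. Either may be infinite. Put $\bar T_A=\sup_{j\in A}\bar T_j$. Events involving $\bar T_i-\bar T_A$ are understood to require $\bar T_A<\infty$.

**2.4 The Learning Distance.** For a non-empty set $A$, put $D(i,A)=0$ on $A$ and require

$$\sum_{j\in N(i)}\big(D(i,A)-D(j,A)\big)^+=\ell_i,\qquad i\notin A. \tag{2.2}$$

A sum of positive parts is the largest of the partial sums, so (2.2) is equivalent to

$$D(i,A)=\min_{\emptyset\ne J\subset N(i)\setminus\{i\}}\frac{1}{|J|}\Big(\ell_i+\sum_{j\in J}D(j,A)\Big). \tag{2.3}$$

We write $D_i=D(i,O)$ and $D(i,j)=D(i,\{j\})$.

**Lemma 2.1** ▷ *The system (2.2) has a unique non-negative solution.*

*(a) For each $i$ there are weights $w_v\in[0,1]$, $v\notin A$, with $\sum_vw_v\ell_v=D(i,A)$ and the following property. If $u:N\to\mathbb R$ satisfies $u\le0$ on $A$ and $\sum_{j\in N(v)}(u_v-u_j)^+\le c_v$ for all $v\notin A$, then $u_i\le\sum_vw_vc_v$.*

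*(b) We have $D(i,k)\le D(i,j)+D(j,k)$ and*

$$(\ell/K)\operatorname{dist}(i,A)\le D(i,A)\le(\sup\nolimits_v\ell_v)\operatorname{dist}(i,A).$$

*(c) $D(i,A)$ is non-decreasing and concave in $(\ell_v)$, and adding links cannot increase it.*

## 3. The Timing of Adoption

We maintain (A.1)–(A.3) through Section 5. For $\lambda>0$ put $\gamma_\pm=\kappa(1\pm\lambda e^{b(1+\lambda)})$. By (A.1),

$$\mathrm Ee^{\lambda(Z-\gamma_+)}\le1,\qquad \mathrm Ee^{\lambda(\gamma_--Z)}\le1. \tag{3.1}$$

We use Ville's inequality: a non-negative supermartingale starting at 1 reaches level $y$ with probability at most $1/y$. The first lemma rules out early adoption.

**Lemma 3.1** ▷ *For $\lambda>0$, $\varepsilon\in(0,1)$ and $i\notin O$,*

$$\mathrm P\big(\gamma_+T_i<(1-\varepsilon)D_i\big)\le\Big(\frac{4K}{\lambda\varepsilon\ell}\Big)^{\operatorname{dist}(i,O)}.$$

**Proof:** Let $X_j=\sup_{n\ge0}[S_j(n)-\gamma_+n]$. These variables are independent. By (3.1) and Ville's inequality, $\mathrm P(X_j>x)\le e^{-\lambda x}$, so $\mathrm Ee^{\lambda X_j/2}\le2$.

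For an agent $v$ with $T_v<\infty$, define her lead as $\Delta_v=(1-\varepsilon)D_v-\gamma_+T_v$. Pioneers have lead zero. If $v\notin O$, then $L_v(T_v)\ge\ell_v>0$, so the set $J$ of her neighbors with $T_j<T_v$ is non-empty. Since $n_j(T_v)\le T_v-T_j$ for $j\in J$,

$$\ell_v\le\sum_{j\in J}\big[\gamma_+(T_v-T_j)+X_j\big].$$

By (2.2) we also have $\sum_{j\in J}(D_v-D_j)\le\ell_v$. With $k=|J|$, these two inequalities give

$$\Delta_v\le\frac1k\sum_{j\in J}(\Delta_j+X_j)-\frac{\varepsilon\ell}{k}.$$

Now use convexity of the exponential, together with $k^{-1}e^{-c/k}\le1/(2c)$ for $c=\lambda\varepsilon\ell/2$:

$$e^{\lambda\Delta_v/2}\le\frac1{\lambda\varepsilon\ell}\sum_{j\in J}e^{\lambda X_j/2}e^{\lambda\Delta_j/2}.$$

Iterate this from $i$. Adoption times fall strictly at each step, so no agent repeats and every branch ends at a pioneer. Hence, on $\{T_i<\infty\}$,

$$e^{\lambda\Delta_i/2}\le\sum\ \prod_{r=1}^m\frac{e^{\lambda X_{v_r}/2}}{\lambda\varepsilon\ell},$$

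where the sum runs over all chains $i,v_1,\ldots,v_m$ of distinct agents that end in $O$.

There are at most $K^m$ such chains of length $m$. Put $q=4K/(\lambda\varepsilon\ell)$, and assume $q\le1$, since the claim is otherwise trivial. The sum has mean at most $\sum_{m\ge\operatorname{dist}(i,O)}(q/2)^m\le q^{\operatorname{dist}(i,O)}$. Markov's inequality completes the proof. □

To rule out late adoption, define the largest shortfall in agent $v$'s evidence as

$$Y_v=\sup_{t\ge0}\Big[\gamma_-\sum_{j\in N(v)}n_j(t)-L_v(t)\Big].$$

The next lemma uses Bala and Goyal's idea of locally independent agents.

**Lemma 3.2** ▷ *Let $F$ be a finite set of agents with pairwise disjoint neighborhoods. For any numbers $x_v\ge0$,*

$$\mathrm P(Y_v>x_v\text{ for all }v\in F)\le e^{-\lambda\sum_Fx_v}.$$

*If $F\subset O$, then $\mathrm P(\bar T_v>0\text{ for all }v\in F)\le e^{-a|F|}$.*

**Proof:** Stop the process $\exp\{\lambda[\gamma_-\sum_{j\in N(v)}n_j(t)-L_v(t)]\}$ when it first exceeds $e^{\lambda x_v}$, and multiply the stopped processes over $F$. In each period the factors involve disjoint sets of fresh trials. By (3.1) the product is a supermartingale, and Ville's inequality gives the first claim. For the second, apply the same argument to $e^{-L_v(t)}$, stopped on reaching $e^a$. □

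**Lemma 3.3** ▷ *Suppose $\gamma_->0$ and $x>0$. Let $A$ be non-empty, let $i\notin A$, and put $W=D(i,A)/\ell$. The event*

$$\gamma_-(\bar T_i-\bar T_A)>(\ell+h+\kappa K+x)W$$

*has probability at most $2e^{-\lambda x/2}$. If audiences are bounded, it has probability at most $(2e^{-\lambda x/2})^{W/(K+1)^2}$.*

**Proof:** Fix a positive integer $M$ and let $u_v=\min(\bar T_v,M)$. If $u_v\ge1$, there is a period $t\ge u_v-1$ in which $v$ does not use the innovation. In that period $L_v(t)\le\ell_v+h$, so

$$\gamma_-\sum_{j\in N(v)}n_j(t)\le\ell_v+h+Y_v.$$

A neighbor with $u_j<u_v$ has $n_j(t)\ge t-\bar T_j\ge u_v-u_j-1$. There are at most $K$ such neighbors, and $\gamma_-\le\kappa$. Therefore

$$\gamma_-\sum_{j\in N(v)}(u_v-u_j)^+\le\ell_v+h+\kappa K+Y_v.$$

This also holds when $u_v=0$. Apply Lemma 2.1(a) to $\gamma_-(u-\bar T_A)$ and let $M\to\infty$. The weights are deterministic and $\sum_vw_v\le W$, so

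$$\gamma_-(\bar T_i-\bar T_A)\le(\ell+h+\kappa K)W+\sum_vw_vY_v.$$

It remains to bound $\mathrm P(\sum w_vY_v>xW)$. Lemma 3.2 gives $\mathrm Ee^{\lambda Y_v/2}\le2$. By convexity, $\mathrm E\exp(\frac{\lambda}{2W}\sum w_vY_v)\le2$, and Markov's inequality gives the first bound.

With bounded audiences, each neighborhood meets fewer than $\chi=(K+1)^2$ others. We can therefore divide the agents into $\chi$ classes, within each of which neighborhoods are disjoint. Write $e^{sY}=1+\int_0^\infty se^{sy}\mathbf 1_{\{Y>y\}}dy$, expand the product over a finite part of a class, and apply Lemma 3.2 to each term. By monotone convergence, each class $F$ satisfies

$$\mathrm E\exp\Big(\frac\lambda2\sum_Fw_vY_v\Big)\le\prod_F\frac1{1-w_v/2}\le2^{\sum_Fw_v}.$$

Hölder's inequality now gives $\mathrm E\exp(\frac{\lambda}{2\chi}\sum w_vY_v)\le2^{W/\chi}$, and the second bound follows. □

Choosing the constants in these lemmas, as is done in Appendix B, yields our main results.

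**Theorem 3.1** ▷ *There is a constant $C$, depending only on $b$ and $h$, such that in every society satisfying (A.1)–(A.3), for every agent $i$ and every $\varepsilon\in(0,1)$,*

$$\mathrm P\Big(\kappa T_i<(1-\varepsilon)D_i\ \text{ or }\ \kappa(\bar T_i-\bar T_O)>(1+\varepsilon)D_i\Big)\le\frac{CK}{\varepsilon^2\ell}. \tag{3.2}$$

By Lemma 3.2, $\bar T_O=0$ with probability at least $1-|O|e^{-a}$. With confident pioneers, (3.2) thus locates both the first trial and the final adoption. The next result applies however small $\ell$ may be.

**Theorem 3.2** ▷ *Suppose also that audiences are bounded. There are constants $0<c_-\le1\le c_+$, depending only on $b,h,K,\ell$, such that for every $i$ and every non-empty $A$,*

$$\mathrm P(\kappa T_i<c_-D_i)\le(2K)^{-\operatorname{dist}(i,O)},\qquad \mathrm P\big(\kappa(\bar T_i-\bar T_A)>c_+D(i,A)\big)\le(2K)^{-\operatorname{dist}(i,A)}. \tag{3.3}$$

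*For fixed $b,h,K$ we have $c_\pm=1+O(\ell^{-1/2})$ as $\ell\to\infty$. If there are finitely many pioneers, the following also hold.*

*(a) Almost surely on $\{\bar T_O<\infty\}$, every $\bar T_i$ is finite, and all but finitely many agents satisfy*

$$c_-D_i\le\kappa T_i\le\kappa\bar T_i\le\kappa\bar T_O+c_+D_i.$$

*(b) Fix $b,h,K,|O|$ and $\varepsilon\in(0,1)$, and let $\ell,a\to\infty$. The probability that*

$$(1-\varepsilon)D_i\le\kappa T_i\le\kappa\bar T_i\le(1+\varepsilon)D_i\quad\text{for all agents at once}$$

*tends to one, uniformly over networks and over $\kappa$.*

In this law the outcome distribution enters only through $\kappa$, while the network and the thresholds enter only through $D$. By Lemma 2.1(c), extra links cannot slow diffusion to first order.

The role of $\kappa$ links speed to profitability. Suppose a crop succeeds with probability $\pi$ if good and $1-\pi$ if bad, against a known payoff of $1/2$. Then $\kappa=(2\pi-1)\log\frac{\pi}{1-\pi}$, which is roughly $8(\pi-\frac12)^2$. Raising $\pi$ from 0.55 to 0.57 multiplies $\kappa$ by 1.97. Bala and Goyal report that this change roughly halves the simulated adoption time. This agrees with our scaling, although at moderate skepticism we prove it only up to constants.

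The ratio $K/\ell$ in (3.2) must be small for the law to be exact. Otherwise a network can search among very many lucky streaks and relay the best one quickly.

**Proposition 3.1** ▷ *Consider Example 2.1 with normal outcomes, and fix $\eta\in(0,1]$. There is a sequence of societies with $\ell\to\infty$ and $K\le\eta\ell$, each containing an agent $i$, along which $\mathrm P(\kappa T_i<(1-\eta/100)D_i)\to1$.*

## 4. Spatial and Temporal Patterns

Let $N=\mathbb Z^d$ and $N(i)=\{i\}\cup(i+\Gamma)$, where $\Gamma=-\Gamma$ is a set of $K$ non-zero vectors that generates the lattice. Let $\ell_i=\ell\xi_i$, where the $\xi_i$ are i.i.d. in a bounded interval $[1,\Lambda]$ and independent of outcomes. Probabilities in this section average over these draws. Define the polytope

$$\mathcal Z=\Big\{\sum_{e\in\Gamma}s_ee:\ 0\le s_e\le1\Big\}.$$

**Theorem 4.1** ▷ *There is a symmetric convex body $B$, depending only on $\Gamma$ and the law of $\xi$, with $\mathcal Z/\mathrm E\xi\subset B\subset\mathcal Z$ and the following property. Let the only pioneer be at the origin. Almost surely on $\{\bar T_O<\infty\}$, for every $\delta\in(0,1)$ and all large $t$,*

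$$\mathbb Z^d\cap\frac{(1-\delta)\kappa t}{c_+\ell}B\ \subset\ \{i:\bar T_i\le t\}\ \subset\ \{i:T_i\le t\}\ \subset\ \frac{(1+\delta)\kappa t}{c_-\ell}B. \tag{4.1}$$

*In particular, $B=\mathcal Z$ when $\xi\equiv1$.*

The region thus grows linearly and has no holes in its core, and its inner and outer bounds approach each other as $\ell\to\infty$. The inclusion $\mathcal Z/\mathrm E\xi\subset B$ says that dispersing skepticism around a given mean cannot reduce the limiting speed in any direction.

Bala and Goyal's farmers observe the eight surrounding plots. In that case $\mathcal Z$ is the octagon with vertices $(\pm3,\pm1)$ and $(\pm1,\pm3)$, which has area 28.

We turn to the adoption curve. Let each agent independently be a pioneer with probability $\rho$. Let $p_\rho(t)$ be the probability that the agent at the origin uses the innovation in period $t$.

**Theorem 4.2** ▷ *For $s>0$ put $t_\rho=\lfloor(\ell/\kappa)\,s\,(\rho\operatorname{vol}B)^{-1/d}\rfloor$. Then*

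$$1-e^{-(1-e^{-a})(s/c_+)^d}\le\liminf_{\rho\to0}p_\rho(t_\rho)\le\limsup_{\rho\to0}p_\rho(t_\rho)\le1-e^{-(s/c_-)^d}. \tag{4.2}$$

*Both bounds converge to $1-e^{-s^d}$ as $\ell,a\to\infty$.*

The idea is that an agent has adopted once the region around some persistent pioneer reaches her. Since evidence from different sources adds up, the proof must also show that regions gain little from meeting.

Logistic and Bass curves approach saturation at an exponential rate. By (4.2), the share of non-users falls like $\exp(-cs^d)$. For $d\ge2$, no limit of the rescaled adoption curves is therefore of either type, whatever the value of $\ell$. On the eight-neighbor grid, with rare, confident pioneers and equal, strong skepticism, the curve is approximately

$$p(t)=1-\exp\{-28\rho(\kappa t/\ell)^2\}.$$

This curve is S-shaped. That suggests why a logistic fitted Bala and Goyal's simulations well while leaving serially correlated residuals.

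## 5. Wide Bridges *vs.* Trees

A link can be used to reach a new agent or to give more evidence to one already reached. To study this trade-off, consider infinite networks with symmetric observation and $K\ge5$. Let $\ell_i=\ell$ for all $i$, and let there be one pioneer. Define

$$g=\limsup_{r\to\infty}\frac1r\log|\{i:D_i\le r\ell\}|,\qquad G=\limsup_{t\to\infty}\frac1t\log(\text{number of users in period }t).$$

The normalized rate $g$ depends only on the network and the pioneer. By Theorem 3.2(a), almost surely on $\{\bar T_O<\infty\}$,

$$\frac{\kappa g}{c_+\ell}\le G\le\frac{\kappa g}{c_-\ell}. \tag{5.1}$$

The *wide bridge network* is built from the infinite tree of degree five. Replace each vertex by a group of $\lfloor K/5\rfloor$ agents, and link two agents whenever their groups are adjacent. Let

$$\omega=\max_{x\ge0}\frac{x}{1+e^x}=0.2784\ldots$$

**Theorem 5.1** ▷ *In the setting of this section:*

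*(a) Every network has $g\le\omega K$.*

*(b) There are networks and pioneers for which $g/K\to\omega$ as $K\to\infty$.*

*(c) The wide bridge network has $g=\lfloor K/5\rfloor\log4$, wherever the pioneer is.*

*(d) Every tree has $g\le\log(K-1)$.*

Since $(\log4)/5=0.2772\ldots$, the wide bridge network comes within half a percent of the bound when five divides $K$. The regular tree, which reaches the most agents in a given number of links, is far slower for large $K$. The reason is that branching raises the growth rate logarithmically, while the number of trials an agent watches raises it linearly.

The ranking survives at moderate skepticism.

**Proposition 5.1** ▷ *Let $\ell>0$ be arbitrary and put $\lambda=\log(2K)/\ell$. Almost surely on $\{\bar T_O<\infty\}$, a tree has $G\le\kappa\lambda+\kappa\lambda^2e^{b(1+\lambda)}$, while the wide bridge network has*

$$G\ge\frac{\kappa\lfloor K/5\rfloor\log2}{\ell+h+\kappa K+8e^{2b}}.$$

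For normal outcomes with $\kappa\le1/K$, and fixed $\ell$ and $h$, wide bridges are thus faster by a factor of order at least $K/\log^2K$.

## 6. Learning from Choices

So far each agent has had to gather her own evidence, because she learns nothing from the fact that a neighbor has been convinced. Now suppose that the agents of Example 2.1 remain myopic but condition on everything they observe. The network, the priors and the tie-breaking rules are commonly known.

**Proposition 6.1** ▷ *Assume (A.1) and (A.2). Let there be one pioneer $o$, and let all other agents share a prior with skepticism $\ell>0$. Let $H$ be the event that some agent uses the innovation infinitely often. Then $\mathrm P(H)\ge1-e^{-a}$, no agent $i$ uses it before period $\operatorname{dist}(i,o)$, and*

$$\lim_{s\to\infty}\ \sup_i\ \mathrm P\big(H\text{ occurs and }i\text{ does not use it in period }\operatorname{dist}(i,o)+s\big)=0.$$

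The proof adapts the imitation argument of Gale and Kariv (2003) and Banerjee and Fudenberg (2004). Skepticism and profitability now affect the initial lag but not the speed of the front, and the relevant distance is the number of links. In this setting the two models can therefore be told apart by adoption dates alone.

## 7. Concluding Remarks

When agents learn from their neighbors' results, the time an innovation takes to reach someone is governed by her learning distance from the pioneers, divided by the information in a trial. This determines the shape of the adopting region, the form of the adoption curve and the fastest networks.

Two limitations remain. At a fixed level of skepticism we obtain speeds only up to constant factors, and we have not shown that an exact limit shape exists there. We have also assumed that the innovation has two possible qualities and that other actions reveal nothing about it. What replaces (1.1) when experience with one technique is informative about another?

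## Appendix A

**Proof of Lemma 2.1:** Start from the function whose value at $i$ is the least sum of skepticisms along a chain from $i$ to $A$, omitting the last agent. The right side of (2.3) is monotone and continuous, and it does not increase this function. Its iterates, kept at zero on $A$, therefore decrease to a non-negative solution $D$.

(a) Take any non-negative solution $D$. For $v\notin A$, let $J_v$ be the non-empty set of neighbors with a smaller value of $D$. By (2.2), $D(v,A)$ equals $\ell_v/|J_v|$ plus the average of $D$ over $J_v$.

Run a walk from $i$ that moves from $v$ to a uniformly chosen member of $J_v$, pays $\ell_v/|J_v|$, and stops in $A$. Its expected total payment is at most $D(i,A)$. Each step costs at least $\ell/K$, so it stops almost surely. Since $D$ falls along the walk, no agent is visited twice and the values of $D$ stay bounded. Hence

$$D(i,A)=\sum_vw_v\ell_v,\qquad w_v=\Pr(\text{the walk visits }v)/|J_v|.$$

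Given $u$, its truncation $\min(u^+,M)$ satisfies the same hypotheses. Its value at $v\notin A$ is thus at most $c_v/|J_v|$ plus its average over $J_v$. Iterating along the walk and letting $M\to\infty$ proves (a).

Call $u$ a *subsolution* if it satisfies the hypotheses of (a) with $c_v=\ell_v$. We have shown that every subsolution lies below every non-negative solution. This gives uniqueness.

(b) The function $D(\cdot,k)-D(j,k)$ is a subsolution for $A=\{j\}$, and $(\ell/K)\operatorname{dist}(\cdot,A)$ is a subsolution for $A$. The upper bound follows from the construction.

(c) If $D'$ is the solution for another profile $(\ell'_v)$, part (a) gives $D'(i,A)\le\sum_vw_v\ell'_v$, with equality at the original profile. This proves monotonicity and concavity. The solution for a network with more links is a subsolution for the original network. □

## Appendix B

**Proof of Theorem 3.1:** The event is empty for $i\in O$, so let $i\notin O$. Take $\lambda=\varepsilon e^{-2b}/8$, so that $|\gamma_\pm/\kappa-1|\le\varepsilon/8$. Lemma 3.1, with $\varepsilon/2$ in place of $\varepsilon$, bounds the probability of the first inequality in (3.2) by $64e^{2b}K/(\varepsilon^2\ell)$.

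We may assume $h+K\le\varepsilon\ell/4$, since otherwise (3.2) is trivial for $C\ge4(h+1)$. Apply Lemma 3.3 with $A=O$ and $x=\varepsilon\ell/4$. As $(1+\varepsilon/2)/(1-\varepsilon/8)\le1+\varepsilon$, the second inequality has probability at most $2e^{-\lambda\varepsilon\ell/8}\le128e^{2b}/(\varepsilon^2\ell)$. □

**Proof of Theorem 3.2:** In Lemma 3.1 take $\varepsilon=\min(1/2,\ell^{-1/2})$ and $\lambda=8K^2/(\varepsilon\ell)$. This gives the first bound in (3.3) with

$$c_-=\frac{1-\varepsilon}{1+\lambda e^{b(1+\lambda)}}.$$

In Lemma 3.3 take $\lambda=\min(e^{-2b}/2,\ell^{-1/2})$, and choose $x$ so that $2e^{-\lambda x/2}=(2K)^{-K(K+1)^2}$. Since $W\ge\operatorname{dist}(i,A)/K$, the second bound holds with

$$c_+=\frac{1+(h+K+x)/\ell}{1-\lambda e^{2b}}.$$

Both constants are $1+O(\ell^{-1/2})$.

At most $|O|K^r$ agents are at distance $r$ from $O$. The bounds (3.3) are therefore summable over agents, and the Borel–Cantelli lemma gives the inequalities in (a). Letting $x\to\infty$ in Lemma 3.3 shows that every $\bar T_i$ is finite almost surely on $\{\bar T_O<\infty\}$.

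For (b), take $\ell$ large enough that $|c_\pm-1|\le\varepsilon$. Use Theorem 3.1 for agents within distance $r$ of $O$, and (3.3) for the rest. The probability of any violation is at most

$$|O|\Big(e^{-a}+(r+1)K^r\frac{CK}{\varepsilon^2\ell}+2^{1-r}\Big).$$

Let $\ell,a\to\infty$ and then $r\to\infty$. □

**Proof of Proposition 3.1:** Put $\varepsilon=\eta/100$, $m=\lfloor\eta\ell/2\rfloor$ and $R=\lfloor\varepsilon m/10\rfloor$. Let all skepticisms and the confidence $a$ equal $\ell$. Place $m$ agents at each vertex of a binary tree of depth $R$. Agents at an internal vertex observe the agents at its two children. Each leaf has its own pioneer, observed by the agents there. Every pioneer observes the agents at the root.

This society is connected, with $K=2m$. An agent $i$ at the root has $D_i\ge\ell$. With probability at least $1-2^Re^{-\ell}\to1$, no pioneer ever stops.

Let $n_0=\lceil(1-2\varepsilon)\ell/\kappa\rceil$. Call a pioneer lucky if her walk is at least $\ell+\sqrt\ell$ from step $n_0$ on. The normal tail gives

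$$\mathrm P\big(S(n_0)\ge\ell+\sqrt\ell+1\big)=\exp\Big(-(1+o(1))\frac{\varepsilon^2\ell}{1-2\varepsilon}\Big).$$

By Ville's inequality, the walk later falls one unit below $S(n_0)$ with probability at most $1/e$. For large $\ell$, each pioneer is therefore lucky with probability at least $e^{-2\varepsilon^2\ell}$, independently of the others. Since $2^R\ge e^{3\varepsilon^2\ell}$ for large $\ell$, some pioneer is lucky with probability tending to one.

Let $A$ be the leaf group of the first lucky pioneer. The walks of its members are independent of the pioneers' walks, and they all stay above $-\sqrt\ell$ with probability at least $1-me^{-\sqrt\ell}$. On these events $\bar T_A\le n_0$.

By (2.3), every leaf group $A'$ has $D(i,A')\le R\ell/m\le\varepsilon\ell/10$. Apply Lemma 3.3 to each of them, with $\lambda=1/2$ and $x=\ell$. Outside an event of probability at most $2^{R+1}e^{-\ell/4}\to0$, we obtain $\kappa(\bar T_i-\bar T_A)\le0.6\,\varepsilon\ell$. Then $\kappa T_i\le(1-1.4\varepsilon)\ell+1$, which is less than $(1-\varepsilon)D_i$ for large $\ell$. □

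## Appendix C

**Proof of Theorem 4.1:** *Step 1.* We apply to $D^\xi=D/\ell$ the usual argument for growth models, which goes back to Richardson (1973). By Lemma 2.1(b), $D^\xi$ satisfies the triangle inequality and lies between two constant multiples of Euclidean distance. It is therefore Lipschitz in each argument.

Kingman's (1968) theorem states that for a stationary, ergodic, subadditive array of non-negative integrable variables $X_{m,n}$, the ratio $X_{0,n}/n$ converges almost surely to $\lim\mathrm EX_{0,n}/n$. Applied to $D^\xi(nx,mx)$ for $x\in\mathbb Z^d\setminus\{0\}$, it gives a constant $\|x\|=\lim D^\xi(nx,0)/n$. It applies equally to $D^\xi(0,nx)$, which has the same mean by translation and reflection invariance.

The function $\|\cdot\|$ is subadditive, homogeneous, symmetric and comparable to the Euclidean norm. It thus extends to a norm on $\mathbb R^d$, whose unit ball we call $B$. Approximating all directions by finitely many rational ones and using the Lipschitz property, we obtain almost surely

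$$D^\xi(x,0)/\|x\|\to1\quad\text{and}\quad D^\xi(0,x)/\|x\|\to1\qquad\text{as }\|x\|\to\infty. \tag{C.1}$$

Together with Theorem 3.2(a), this proves (4.1).

*Step 2.* The support function of $\mathcal Z$ is $p\mapsto\sum_{e\in\Gamma}(p\cdot e)^+$. If its value at $p$ is at most 1, then $x\mapsto p\cdot x$ is a subsolution for $D^\xi(\cdot,0)$, so $p\cdot x\le\|x\|$. Hence $B\subset\mathcal Z$.

Conversely, take a non-empty $J\subset\Gamma$ and let $z=\sum_{e\in J}e$. By (2.3), the function $f(x)=\mathrm ED^\xi(x,0)$ satisfies

$$f(x)\le\frac1{|J|}\Big(\mathrm E\xi+\sum_{e\in J}f(x-e)\Big)\quad\text{for all }x.$$

Iterate this $n|J|$ times from $nz$. The resulting random walk ends at a point with mean zero and variance $O(n)$, so $f(nz)\le n\mathrm E\xi+O(\sqrt n)$. Thus $\|z\|\le\mathrm E\xi$. Since $\mathcal Z$ is the convex hull of these points $z$ and the origin, $\mathcal Z/\mathrm E\xi\subset B$. □

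The next lemma limits the gain from combining sources.

**Lemma C.1** ▷ *Suppose $\ell_v\le\bar\ell$ for all $v$, and let $\sigma>0$. If $\varphi_v=\sum_{o\in O}e^{-D(v,o)/\sigma}$ is finite for all $v$, then $D_i\ge-e^{-\bar\ell/\sigma}\sigma\log\varphi_i$.*

**Proof:** Put $u=-\sigma\log\varphi$, so that $u\le0$ on $O$. Let $v\notin O$ and $j\in N(v)$. Write $\pi_o=e^{-D(v,o)/\sigma}/\varphi_v$ and $\delta_{oj}=D(v,o)-D(j,o)$. By (2.2), $\delta_{oj}\le\bar\ell$. Then

$$u_v-u_j=\sigma\log\sum_o\pi_oe^{\delta_{oj}/\sigma}\le\sum_o\pi_o\,\sigma(e^{\delta_{oj}/\sigma}-1)\le e^{\bar\ell/\sigma}\sum_o\pi_o\delta_{oj}^+.$$

Since $\sum_j\delta_{oj}^+=\ell_v$ for each $o$, the function $e^{-\bar\ell/\sigma}u$ is a subsolution. □

**Proof of Theorem 4.2:** Put $r=s(\rho\operatorname{vol}B)^{-1/d}$ and fix $\delta\in(0,1/2)$. For any $c>0$, the number of pioneers in $crB$ converges in law to a Poisson variable with mean $(cs)^d$. Moreover,

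$$\mathrm E\sum_{o\in O}(2K)^{-\operatorname{dist}(0,o)}\le2\rho.$$

By (3.3), with probability tending to one we therefore have both $\kappa T_0\ge c_-D_0$ and $\kappa\bar T_0\le c_+D(0,o)$ for every pioneer $o$ with $\bar T_o=0$.

*Upper bound.* Choose $\sigma$ with $e^{-\Lambda\ell/\sigma}(1+\delta/2)>1$. Suppose there is no pioneer in $(1+\delta)(r/c_-)B$. By (C.1), with probability tending to one, $D(0,x)\ge(1-\delta/3)\ell\|x\|$ for all $x$ outside this set. Sum over these lattice points, noting that $(1-\delta/3)(1+\delta)>1+\delta/2$. For large $r$ we get

$$\varphi_0\le\exp\{-(1+\delta/2)\ell r/(c_-\sigma)\}.$$

Lemma C.1 gives $D_0>\ell r/c_-$, and so $T_0>t_\rho$. Therefore

$$\liminf_{\rho\to0}\,(1-p_\rho(t_\rho))\ge\exp\{-((1+\delta)s/c_-)^d\}.$$

*Lower bound.* Consider the pioneers in $(1-\delta)(r/c_+)B$. The expected number of pairs among them with overlapping neighborhoods is $O(\rho)$. By (C.1), with probability tending to one, each of them has $c_+D(0,o)\le(1-\delta/2)\ell r\le\kappa t_\rho$. If one of them never stops, it follows that $\bar T_0\le t_\rho$.

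Given $n$ such pioneers with disjoint neighborhoods, Lemma 3.2 bounds by $e^{-an}$ the probability that each of them stops at some time. Averaging over the Poisson limit gives

$$\limsup_{\rho\to0}\,(1-p_\rho(t_\rho))\le\exp\{-(1-e^{-a})((1-\delta)s/c_+)^d\}.$$

Let $\delta\to0$ in both bounds. □

## Appendix D

**Proof of Theorem 5.1:** Normalize $\ell=1$.

(a) Fix $\lambda>\omega K$. The set $V=\{i:D_i\le r\}$ is finite. Put $\Sigma=\sum_Ve^{-\lambda D_i}$. For a link within $V$ with $D_j<D_i$, the definition of $\omega$ gives

$$e^{-\lambda D_i}+e^{-\lambda D_j}=e^{-\lambda D_i}\big(1+e^{\lambda(D_i-D_j)}\big)\ge\frac\lambda\omega(D_i-D_j)e^{-\lambda D_i}.$$

Sum over these links. Each agent appears at most $K$ times on the left. Every neighbor of $i\in V$ with a smaller value of $D$ also lies in $V$, so (2.2) applies on the right. We obtain $K\Sigma\ge(\lambda/\omega)(\Sigma-1)$. Hence

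$$|V|\le e^{\lambda r}\Sigma\le\frac{\lambda e^{\lambda r}}{\lambda-\omega K},$$

and $g\le\lambda$. Let $\lambda$ decrease to $\omega K$.

(b) Let $x^*$ attain $\omega$. Put $m=\lfloor K/(1+e^{x^*})\rfloor$ and $\beta=(K-m)/m$. Form layers of sizes $n_1=m$ and $n_{r+1}=\lfloor\beta n_r\rfloor$. Link the first layer to the pioneer. Link each agent in layer $r+1$ to $m$ agents in layer $r$, taking the latter in cyclic order. No agent receives more than $K-m$ links from the next layer, so all degrees are at most $K$.

The function equal to $1+(r-1)/m$ on layer $r$ solves (2.2). Hence $g=m\log\beta$, and $g/K\to x^*/(1+e^{x^*})=\omega$.

(c) Let $m=\lfloor K/5\rfloor$. The solution of (2.2) is $1+(r-1)/m$ on groups at distance $r\ge1$ from the pioneer's group. It is $1+1/(5m)$ for the other members of her own group. There are $5\cdot4^{r-1}$ groups at distance $r$, so $g=m\log4$.

(d) On a tree, $D_i=\operatorname{dist}(i,O)$ solves (2.2), and at most $K(K-1)^{r-1}$ agents are at distance $r$. □

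**Proof of Proposition 5.1:** Root the tree at the pioneer. The first agent to adopt in any proper subtree must have an earlier-adopting neighbor outside it. Each agent therefore adopts after her parent and strictly before her descendants. If $j$ is the parent of $v$, then $T_v\ge T_j+\tau_j$, where $\tau_j=\min\{n:S_j(n)\ge\ell\}$.

Put $\psi=\kappa\lambda+\kappa\lambda^2e^{b(1+\lambda)}$. The $\tau_j$ are independent. Stopping the supermartingale $e^{\lambda S_j(n)-\psi n}$ gives $\mathrm Ee^{-\psi\tau_j}\le e^{-\lambda\ell}=1/(2K)$. An agent at depth $r$ thus has $\mathrm P(T_v\le t)\le e^{\psi t}(2K)^{-r}$. The expected number of adopters by period $t$ is at most $2e^{\psi t}$. Markov's inequality and the Borel–Cantelli lemma give $G\le\psi$.

For the wide bridge network, apply Lemma 3.3 with $e^{-2b}/2$ in place of $\lambda$ and with $x=8e^{2b}$. Then $\gamma_-\ge\kappa/2$. An agent in a group at distance $r$ violates

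$$\kappa(\bar T_i-\bar T_O)\le2(\ell+h+\kappa K+x)\Big(1+\frac{r-1}{\lfloor K/5\rfloor}\Big)$$

with probability exponentially small in $r$. By Markov's inequality and the Borel–Cantelli lemma, for all large $r$ at least half of these agents satisfy it. There are at least $4^r$ agents in such groups, and the bound on $G$ follows. □

**Proof of Proposition 6.1:** Let $\mathrm P_0$ denote probability in state $\theta_0$, and let $U_{i,t}$ be the event that $i$ uses the innovation in period $t$. The likelihood ratio of the pioneer's observations, in favor of $\theta_0$, is a supermartingale under $\mathrm P$. She continues unless it reaches $e^a$, so $\mathrm P(H)\ge1-e^{-a}$. By induction, an agent with $\operatorname{dist}(i,o)>t$ has seen no use before period $t$ in either state. She keeps her prior and does not adopt.

An agent who sees infinitely many trials learns the state, by the strong law and the martingale convergence theorem. Hence $\mathrm P_0(H)=0$. By connectedness, $\mathrm P$-almost surely on $H$ every agent eventually uses the innovation forever. Thus $\mathbf 1_{U_{i,t}}\to\mathbf 1_H$ almost surely in both states, for every $i$.

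For an event $U$, put $V(U)=\mathrm P(U)-e^\ell\mathrm P_0(U)$. For $i\ne o$, the event $U_{i,t}$ maximizes $V$ among the events determined by her information in period $t$. These include $U_{j,t-1}$ for every $j\in N(i)$. Following a shortest chain to $o$, we obtain

$$V(U_{i,t})\ge V(U_{o,s})\qquad\text{for }t=\operatorname{dist}(i,o)+s.$$

For $t'>t$, optimality also gives $V(U_{i,t}\cup U_{i,t'})\le V(U_{i,t'})$. Letting $t'\to\infty$ yields $V(U_{i,t})+\mathrm P(H\setminus U_{i,t})\le\mathrm P(H)$. Therefore

$$\mathrm P(H\setminus U_{i,t})\le\mathrm P(H)-V(U_{o,s}).$$

The right side does not depend on $i$ and tends to zero as $s\to\infty$. For $i=o$, the claim follows from $\mathbf 1_{U_{o,s}}\to\mathbf 1_H$. □

## References

Arieli, I., Babichenko, Y., Peretz, R. and Young, H. P. (2020), "The Speed of Innovation Diffusion in Social Networks", *Econometrica*, 88, 569-594.

Avrami, M. (1939), "Kinetics of Phase Change. I: General Theory", *Journal of Chemical Physics*, 7, 1103-1112.

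Bala, V. and Goyal, S. (1998), "Learning from Neighbours", *Review of Economic Studies*, 65, 595-621. Simulations are cited from the July 1996 version.

Banerjee, A. and Fudenberg, D. (2004), "Word-of-Mouth Learning", *Games and Economic Behavior*, 46, 1-22.

Bass, F. (1969), "A New Product Growth for Model Consumer Durables", *Management Science*, 15, 215-227.

Board, S. and Meyer-ter-Vehn, M. (2021), "Learning Dynamics in Social Networks", *Econometrica*, 89, 2601-2635.

Board, S. and Meyer-ter-Vehn, M. (2024), "Experimentation in Networks", *American Economic Review*, 114.

Calder, J. and Ettehad, M. (2022), "Hamilton-Jacobi Equations on Graphs with Applications to Semi-Supervised Learning and Data Depth", *Journal of Machine Learning Research*, 23.

Centola, D. and Macy, M. (2007), "Complex Contagions and the Weakness of Long Ties", *American Journal of Sociology*, 113, 702-734.

Chatterjee, K. and Xu, S. (2004), "Technology Diffusion by Learning from Neighbours", *Advances in Applied Probability*, 36, 355-376.

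Eckles, D., Mossel, E., Rahimian, M. A. and Sen, S. (2024), "Long Ties Accelerate Noisy Threshold-Based Contagions", *Nature Human Behaviour*, 8.

Fibich, G. and Gibori, R. (2010), "Aggregate Diffusion Dynamics in Agent-Based Models with a Spatial Structure", *Operations Research*, 58, 1450-1468.

Gale, D. and Kariv, S. (2003), "Bayesian Learning in Social Networks", *Games and Economic Behavior*, 45, 329-346.

Griliches, Z. (1957), "Hybrid Corn: An Exploration in the Economics of Technological Change", *Econometrica*, 25, 501-522.

Huang, W., Strack, P. and Tamuz, O. (2024), "Learning in Repeated Interactions on Networks", *Econometrica*, 92, 1-27.

Kingman, J. F. C. (1968), "The Ergodic Theory of Subadditive Stochastic Processes", *Journal of the Royal Statistical Society B*, 30, 499-510.

Montanari, A. and Saberi, A. (2010), "The Spread of Innovations in Social Networks", *Proceedings of the National Academy of Sciences*, 107, 20196-20201.

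Mossel, E., Sly, A. and Tamuz, O. (2015), "Strategic Learning and the Topology of Social Networks", *Econometrica*, 83, 1755-1794.

Richardson, D. (1973), "Random Growth in a Tessellation", *Proceedings of the Cambridge Philosophical Society*, 74, 515-528.

Sadler, E. (2020), "Innovation Adoption and Collective Experimentation", *Games and Economic Behavior*, 120, 121-131.

Sellke, T. (1983), "On the Asymptotic Distribution of the Size of a Stochastic Epidemic", *Journal of Applied Probability*, 20, 390-394.

Young, H. P. (2009), "Innovation Diffusion in Heterogeneous Populations: Contagion, Social Influence, and Social Learning", *American Economic Review*, 99, 1899-1924.
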